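# Linear Inverse Problems Beyond the Tangent Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex program cannot identify a signal once the kernel of the measurement matrix meets its tangent cone. We give two polynomial-time algorithms that can, called CALM and CHASE. Like convex guarantees, their guarantees survive the addition and mixing of arbitrary measurements. On every matrix, CALM is obstructed only by block averages of the signal. CHASE recovers every sparse signal strictly below the Donoho–Tanner transition. It also replaces the $2k\ln(N/k)$ Gaussian measurements that symmetric convex programs need by $2s\ln(N/k)$ to leading order, where $s\le k$ is an explicit function of the magnitudes. Under a planted vector hypothesis, $2s\ln(N/k)$ is the sharp threshold for efficient decoders with such a guarantee.

## 1 Introduction

*Sparse recovery* asks for a vector $\alpha^*\in\mathbb R^N$, with support $S$ of size $k\ge1$, from measurements
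$$f=\Phi\alpha^*+n,\qquad \|n\|_2\le\sigma .$$
The convex approach minimizes a convex function $F$, usually the $\ell_1$ norm, over
$$\mathcal A=\{\alpha:\|\Phi\alpha-f\|_2\le\sigma\}.$$
Its behavior is governed by the tangent cone $T_F$, generated by the directions $h$ with $F(\alpha^*+h)\le F(\alpha^*)$. If $\|\Phi h\|_2\ge\gamma\|h\|_2$ on $T_F$, the error is at most $2\sigma/\gamma$ [3]. If $\ker\Phi$ meets $T_F$ nontrivially, the program fails even without noise.

Cevher, Jafarpour and Kyrillidis [1] argued that combining norm and sparsity constraints should rescue recovery in the second case. Their CLASH algorithm does outperform both the Lasso and hard thresholding in experiments. However, its guarantee assumes a restricted isometry constant $\delta_{3k}<0.3658$, and under this assumption $\ell_1$ minimization already succeeds [2]. The question behind their proposal therefore remains: *which directions of the tangent cone actually obstruct an efficient algorithm?*

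We look for an answer of the same kind as the convex one, namely a lower bound on $\|\Phi h\|_2$ over a set of directions. Say that $\Phi$ *dominates* $\Psi$ if $\|\Phi h\|_2\ge\|\Psi h\|_2$ for all $h$. For example, an adversary who knows $\alpha^*$ may append rows to $\Psi$ and then mix all rows by an orthogonal matrix. A guarantee of this kind for $\Psi$ passes to every dominating matrix, and we call it *monotone*.

Convex programs are known not to be optimal on i.i.d. Gaussian matrices. Message passing does better with a known prior [7], and with firm shrinkage its numerically computed minimax threshold is slightly better than that of $\ell_1$ [6]. Celentano and Montanari [8] prove a gap between message passing and symmetric convex penalties. These analyses depend on the distribution of the matrix and are not monotone. Reweighting improves on $\ell_1$ for certain continuous amplitude laws [9], and iterative support detection exploits fast decay [10]. The semirandom algorithm of [11] is designed to match convex methods at lower cost. In community detection, monotone adversaries are known to shift thresholds [12]. We know of no earlier monotone guarantee that beats $\ell_1$ for all signals, and of no determination of how far such guarantees can go.

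**Contents of this paper:** Call a function *symmetric* if it is invariant under permutations of the coordinates. Define the *effective sparsity*
$$s(\alpha)=\max_{I:\ \alpha_I\ne0}\frac{\|\alpha_I\|_1^2}{\|\alpha_I\|_2^2},\qquad s=s(\alpha^*).$$
Then $s\le k$, with equality only when all nonzero magnitudes agree. Our results are as follows.

1. **Every matrix and every signal.** *Calibrated ALternating Minimization* (CALM) needs a lower bound on $\|\Phi h\|_2$ only when $\alpha^*+h$ is obtained by averaging $\alpha^*$ over the blocks of a partition. These directions lie in the tangent cone of every symmetric convex function (Theorem 3.1, Corollary 3.2).

2. **Effective sparsity replaces sparsity.** *Convexified Hard thresholding with Annealed ScalE* (CHASE) converges linearly under a null space condition at level $s$, where the $\ell_1$ argument needs level $k$ (Theorem 4.3).

3. **The Donoho–Tanner transition is not a barrier for any signal.** At every ratio $k/N\in(0,1)$, CHASE has a monotone guarantee with a constant fraction fewer Gaussian measurements than $\ell_1$ needs, whatever the amplitudes (Theorem 4.6).

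4. **A sharp threshold.** CHASE needs $(2+\epsilon)s\ln(N/k)+O_\epsilon(k)$ Gaussian measurements (Theorem 4.5). For small $k/N$, every symmetric convex program needs $(2-\epsilon)k\ln(N/k)$ (Theorem 5.1). For signals with i.i.d. entries, every efficient, stable, monotone decoder needs $(2-\epsilon)s\ln(N/k)$ (Theorem 5.3).

The last lower bound assumes Hypothesis 5.2. All other results are unconditional. The ratio $k/s$ can be arbitrarily large. On an exactly Gaussian matrix, message passing can use fewer measurements than CHASE; Theorem 5.3 says that, to leading order, this advantage cannot be made monotone.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and assume that a bound $R\ge\|\alpha^*\|$ is known. We use only three properties of $\mathcal A$: it is closed and convex, it contains $\alpha^*$, and $\|\Phi(\alpha-\alpha^*)\|\le2\sigma$ on it. A valid constraint $\|\alpha\|_1\le\tau$ may therefore be added to it. We work with real arithmetic and treat the convex subproblems, all second-order cone programs, as solved exactly.

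### 2.1 Block Averages

**Definition 2.1.** Partition $\{1,\dots,N\}$ into blocks and replace each entry of $\alpha^*$ by the mean over its block. The resulting vector $c$ is a *block average* of $\alpha^*$.

The vector $c$ is the orthogonal projection of $\alpha^*$ onto the block-constant vectors. Hence $\|c\|\le R$, $\|c-\alpha^*\|\le R$, and
$$\langle v,c-\alpha^*\rangle=0\quad\text{for every block-constant }v. \tag{1}$$
It is also the mean of the rearrangements of $\alpha^*$ that preserve each block. By Jensen's inequality,
$$c-\alpha^*\in T_F\quad\text{for every symmetric convex }F. \tag{2}$$

### 2.2 Effective Sparsity

The ratio $\|\alpha\|_1^2/\|\alpha\|^2$ is known as numerical sparsity [13]. Its maximum over subvectors has a useful dual form.

**Lemma 2.2.** For $\alpha\neq0$,
$$s(\alpha)=\sup_{a>0}\frac4{a^2}\sum_i|\alpha_i|\,(a-|\alpha_i|)_+ .$$

*Proof.* The sum equals $\max_I\,(a\|\alpha_I\|_1-\|\alpha_I\|^2)$. For fixed $I$ with $\alpha_I\ne0$, the supremum over $a$ of $4(a\|\alpha_I\|_1-\|\alpha_I\|^2)/a^2$ is $\|\alpha_I\|_1^2/\|\alpha_I\|^2$. ∎

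In particular, the maximum defining $s(\alpha)$ is attained on a set of smallest entries. If the nonzero magnitudes are $(k/N)^{i/k}$ for $1\le i\le k$, summing geometric series gives
$$s\le1+2k/\ln(N/k). \tag{3}$$

### 2.3 Gaussian Matrices

Throughout, $\Gamma$ is an $M\times N$ matrix with i.i.d. $\mathcal N(0,1/M)$ entries, independent of $\alpha^*$. The letter $g$ denotes a standard Gaussian variable or vector.

**Theorem 2.3 (Gordon [14]; see also [3]).** Let $\mathcal C$ be a set of unit vectors, and let $w(\mathcal C)=\mathbb E\sup_{h\in\mathcal C}\langle g,h\rangle$. With probability at least $1-e^{-u^2/2}$,
$$\sqrt M\,\inf_{h\in\mathcal C}\|\Gamma h\|\ge\sqrt{M-1}-w(\mathcal C)-u .$$

**Theorem 2.4 (Amelunxen, Lotz, McCoy and Tropp [4]).** Let $K\subset\mathbb R^N$ be a closed convex cone with projection map $\Pi_K$. If $M\le\mathbb E\|\Pi_Kg\|^2-\sqrt{8N\ln(4/\eta)}$, then $K\cap\ker\Gamma\neq\{0\}$ with probability at least $1-\eta$.

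When $k/N\to\rho$, $\ell_1$ minimization succeeds if $M/N$ stays above, and fails if it stays below, the Donoho–Tanner threshold [4, 5]
$$\delta_{\rm DT}(\rho)=\min_{t\ge0}\ \big\{\rho(1+t^2)+(1-\rho)\,\mathbb E(|g|-t)_+^2\big\}. \tag{4}$$

## 3 The CALM Algorithm

### 3.1 A Forecasting Reformulation of Recovery

Regard a candidate $m\in\mathcal A$ as a forecast of the entries of $\alpha^*$, and group the coordinates that receive nearly the same forecast. The forecast is *calibrated* if it agrees with the mean of $\alpha^*$ on each group. If it is not, replacing it by those means brings it closer to $\alpha^*$. Projecting back onto $\mathcal A$ preserves the gain.

This potential argument is familiar from weak regularity and multicalibration [15, 16]. In those settings the group means can be estimated from data. Here they are unobservable, but there are few enough groups to enumerate them.

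### 3.2 Algorithm Description

Rescale so that $R=1$, and intersect $\mathcal A$ with the unit ball. Fix $\epsilon\in(0,1/2)$ and put $\eta=\epsilon^2/6$.

For $m\in\mathcal A$, form one block from the coordinates with $|m_i|\le\eta/(2\sqrt N)$. Group the others by their sign and by the interval $\big((1+\eta/2)^{-j-1},(1+\eta/2)^{-j}\big]$ containing $|m_i|$. Let $E(m)$ be the space of block-constant vectors. Its dimension is $D=O(\eta^{-1}\ln(N/\eta))$, and rounding toward zero shows that $\operatorname{dist}(m,E(m))\le\eta$.

In orthonormal coordinates of $E(m)$, let $\mathcal Z(m)$ be the set of points of $(\eta/\sqrt D)\mathbb Z^D$ in the unit ball. It is an $\eta$-net of that ball, and by volume it has $(O(1/\eta))^D$ points.

> **Algorithm 1 (CALM).** Build a tree of depth $\lceil2/\epsilon^2\rceil$ with root $\Pi_{\mathcal A}(0)$. The children of a node $m$ are the projections $\Pi_{\mathcal A}(z)$, $z\in\mathcal Z(m)$. Output the list of all nodes.

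### 3.3 The CALM Guarantees

**Theorem 3.1.** For every $\Phi$ and every $\alpha^*$, sparse or not, CALM uses $(N/\epsilon)^{O(\epsilon^{-5})}$ projections. Its list contains a vector $m\in\mathcal A$ with $\|m-c\|\le\epsilon R$ for some block average $c$ of $\alpha^*$.

*Proof.* The count follows from the depth and degree of the tree. Let $m$ be a node, and let $c$ be the block average for its partition. Suppose $\|m-c\|>\epsilon$. The vector $m-c$ is within $\eta$ of $E(m)$, so (1) gives $|\langle m-c,c-\alpha^*\rangle|\le\eta$. Therefore
$$\|m-\alpha^*\|^2>\epsilon^2+\|c-\alpha^*\|^2-2\eta .$$
Choose $z\in\mathcal Z(m)$ with $\|z-c\|\le\eta$. Since $\alpha^*\in\mathcal A$, the child $m'=\Pi_{\mathcal A}(z)$ satisfies, by (1) again,
$$\|m'-\alpha^*\|^2\le\|z-\alpha^*\|^2\le\|c-\alpha^*\|^2+\eta^2<\|m-\alpha^*\|^2-\epsilon^2/2 .$$
The root has squared error at most $1$, so this decrease cannot occur $\lceil2/\epsilon^2\rceil$ times in succession. ∎

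**Corollary 3.2.** Let $\Phi$ dominate $\Psi$, and let $r\ge0$. Suppose $\|\Psi(c-\alpha^*)\|\ge\gamma\|c-\alpha^*\|$ for every block average $c$ with $\|c-\alpha^*\|\ge r$. Then some $m$ in the list satisfies
$$\|m-\alpha^*\|\le r+2\sigma/\gamma+(1+\|\Psi\|/\gamma)\,\epsilon R .$$
The hypothesis holds with $r=0$ whenever $\|\Psi h\|\ge\gamma\|h\|$ on $T_F$ for some symmetric convex $F$.

*Proof.* Take $m$ and $c$ from Theorem 3.1. If $\|c-\alpha^*\|\ge r$, then
$$\gamma\|c-\alpha^*\|\le\|\Psi(m-\alpha^*)\|+\|\Psi\|\epsilon R\le2\sigma+\|\Psi\|\epsilon R.$$
The bound follows by the triangle inequality. The last claim is (2). ∎

Thus one algorithm meets the tangent cone guarantee of all symmetric convex programs, up to an arbitrarily small additive term. This includes programs tuned to the true norms of $\alpha^*$. Those programs are obstructed by the image of $\alpha^*$ under any doubly stochastic matrix, whereas CALM is obstructed only by block averages.

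**Remark 3.3.** Sparsity can select from the list. Suppose
$$\lambda_-\|v\|\le\|\Phi v\|\le\lambda_+\|v\|\quad\text{for all $2k$-sparse }v, \tag{5}$$
with $\lambda_->0$. Keep the $k$ largest entries of each candidate and return the one with the least residual. Thresholding at most doubles the error. So if the best candidate has error $e$, the output has error at most $2(\lambda_+e+\sigma)/\lambda_-$.

## 4 The CHASE Algorithm

### 4.1 A Convexified Formulation of Hard Thresholding

For sparse signals we can avoid enumeration and obtain linear convergence. Hard thresholding of $m$ at level $a$ minimizes $\frac12\|\alpha\|^2+\frac{a^2}2\|\alpha\|_0-\langle m,\alpha\rangle$. The convex envelope of the first two terms is $\sum_iB_a(\alpha_i)$, where
$$B_a(u)=\begin{cases}a|u|,&|u|\le a,\\ (u^2+a^2)/2,&|u|>a.\end{cases}$$
We have $\partial B_a(0)=[-a,a]$ and $B_a'(u)=\operatorname{sign}(u)\max(a,|u|)$ for $u\neq0$. We minimize this envelope over $\mathcal A$ and gradually lower $a$.

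The ingredients are known. The function $B_a$ is the reverse Huber penalty of Boolean relaxations [19]. The difference $B_a(u)-u^2/2$ is the minimax concave penalty [17], for which continuation methods are analyzed in [18]. Our contribution is the analysis below, which applies where $\ell_1$ minimization fails.

### 4.2 Algorithm Description

> **Algorithm 2 (CHASE).** Given scales $a_0,\dots,a_{T-1}>0$, set $m^0=0$ and
> $$m^{j+1}\in\operatorname*{argmin}_{\alpha\in\mathcal A}\ \sum_iB_{a_j}(\alpha_i)-\langle m^j,\alpha\rangle .$$
> Output $m^T$.

Keeping the $k$ largest entries of $m^T$ preserves any $\ell_1$ constraint and at most doubles the error. The output can therefore be made to satisfy both constraints of [1]. Once the error is below half the smallest nonzero magnitude, this step identifies $S$ exactly.

### 4.3 The CHASE Guarantees

Write $h^j=m^j-\alpha^*$, and define
$$q_a(x,h)=\min_{b\in\partial B_a(x+h)}(b-x)h,\qquad Q_a(h)=\sum_iq_a(\alpha_i^*,h_i).$$
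Note that $q_a(-x,-h)=q_a(x,h)$.

**Lemma 4.1.** For $x>0$ and $h\in\mathbb R$:

- (i) $q_a(0,h)\ge a|h|$.
- (ii) $q_a(x,h)\ge(a-x)_+\,h$.
- (iii) $q_a(x,h)\ge0$ if $h<-x$.

*Proof.* Monotonicity of the subdifferential gives $(b-b_0)h\ge0$ for $b\in\partial B_a(x+h)$ and $b_0\in\partial B_a(x)$. For (i), apply this at $0$ with $b_0=a\operatorname{sign}(h)$. For (ii), take $b_0=\max(a,x)$. In (iii), both $b-x$ and $h$ are negative. ∎

**Lemma 4.2.** The function $Q_a$ has the following properties.

- (a) $Q_a(h)\ge a\|h_{S^c}\|_1-a^2s/4$.
- (b) $Q_a(\lambda h)\le\lambda Q_a(h)$ for $0<\lambda\le1$.
- (c) The iterates satisfy $Q_{a_j}(h^{j+1})\le\|h^j\|\,\|h^{j+1}\|$.
- (d) If $\alpha^*+h$ is a block average, then $Q_a(h)\le\|h\|^2$ and $\|h_{S^c}\|_1\le\sqrt s\,\|h\|$.

*Proof.* (a) For $x>0$, use Lemma 4.1(ii) when $h\ge-x$ and (iii) otherwise. This gives $q_a(x,h)\ge-x(a-x)_+$. Sum over $S$ using Lemma 2.2, and over $S^c$ using (i).

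(b) Let $\lambda<1$, $b'\in\partial B_a(x+\lambda h)$ and $b\in\partial B_a(x+h)$. Monotonicity gives $b'h\le bh$, and hence $(b'-x)\lambda h\le\lambda(b-x)h$.

(c) Since $\alpha^*\in\mathcal A$, optimality provides $b_i\in\partial B_{a_j}(m_i^{j+1})$ with $\langle b-m^j,h^{j+1}\rangle\le0$. Thus
$$Q_{a_j}(h^{j+1})\le\langle b-\alpha^*,h^{j+1}\rangle\le\langle h^j,h^{j+1}\rangle .$$

(d) Let $c=\alpha^*+h$, and choose block-constant subgradients $b_i\in\partial B_a(c_i)$. By (1), $\langle b-c,h\rangle=0$, so $Q_a(h)\le\langle b-\alpha^*,h\rangle=\|h\|^2$. For $h\ne0$, combine this with (a) at $a=2\|h\|/\sqrt s$. ∎

Part (d) explains the role of $s$. The bound is essentially attained: averaging each entry of a maximizing set $I$ with $\ell$ zeros gives $\|h_{S^c}\|_1^2=\frac{\ell}{\ell+1}\,s\,\|h\|^2$.

**Theorem 4.3 (Iteration invariant).** Suppose that
$$\|h\|\le\frac{\|h_{S^c}\|_1}{\sqrt{s_0}}+L\|\Phi h\|\quad\text{for all }h, \tag{6}$$
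and that $s\le\theta s_0$ with $\theta<1$. Set $r_0=R$, $r_{j+1}=\theta r_j+4L\sigma$ and $a_j=2r_j/\sqrt{s_0}$. Then
$$\|m^j-\alpha^*\|\le r_j\le\theta^jR+\frac{4L\sigma}{1-\theta}.$$

*Proof.* We have $\|h^0\|\le r_0$. Assume $\|h^j\|\le r_j$, and write $h=h^{j+1}$. By Lemma 4.2(c), Lemma 4.2(a) and (6),
$$r_j\|h\|\ge a_j\sqrt{s_0}\,(\|h\|-2L\sigma)-\frac{a_j^2s}4\ge2r_j\|h\|-4L\sigma r_j-\theta r_j^2 .$$
Hence $\|h\|\le\theta r_j+4L\sigma$. ∎

On the $\ell_1$ tangent cone one has only $\|h_{S^c}\|_1\le\sqrt k\|h\|$, so the corresponding argument for $\ell_1$ minimization requires $k<s_0$. The next corollary allows arbitrarily poor isometry constants.

**Corollary 4.4.** If (5) holds, CHASE stably recovers every $k$-sparse signal with $s<k/(1+\lambda_+/\lambda_-)^2$.

*Proof.* Split $S^c$ into sets $I_1,I_2,\dots$ of size $k$ (the last possibly smaller), in order of decreasing $|h_i|$. Then $\Sigma:=\sum_{j\ge2}\|h_{I_j}\|\le\|h_{S^c}\|_1/\sqrt k$ and $\lambda_-\|h_{S\cup I_1}\|\le\|\Phi h\|+\lambda_+\Sigma$. Since $\|h\|\le\|h_{S\cup I_1}\|+\Sigma$, condition (6) holds with $L=1/\lambda_-$ and $s_0=k/(1+\lambda_+/\lambda_-)^2$. ∎

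We now turn to Gaussian measurements.

**Theorem 4.5.** For each $\epsilon\in(0,1)$ there is a constant $C$ with the following property. Let $\bar s\ge s$ and
$$M\ge(2+\epsilon)\,\bar s\ln(N/k)+Ck .$$
With probability at least $1-e^{-M/C}$, every $\Phi$ dominating $\Gamma$ satisfies (6) with $s_0=(1+\epsilon/8)\bar s$ and $L=C$. Consequently Theorem 4.3 applies with $\theta=1/(1+\epsilon/8)$.

*Proof.* Let $\mathcal C$ be the set of unit vectors with $\|h_{S^c}\|_1\le\sqrt{s_0}$, and let $t=\sqrt{2\ln(N/k)}$. For $h\in\mathcal C$,
$$\langle g,h\rangle\le t\sqrt{s_0}+\Big(\|g_S\|^2+\sum_{i\notin S}(|g_i|-t)_+^2\Big)^{1/2}.$$
Since $\mathbb E(|g_i|-t)_+^2\le e^{-t^2/2}=k/N$, we obtain
$$w(\mathcal C)\le\sqrt{2s_0\ln(N/k)}+\sqrt{2k}\le\sqrt M\left(\sqrt{\frac{2+\epsilon/4}{2+\epsilon}}+\sqrt{\frac2C}\right).$$
For large $C$, this gives $\sqrt{M-1}-w(\mathcal C)\ge2\gamma\sqrt M$ with $\gamma=\gamma(\epsilon)>0$. By Theorem 2.3, $\|\Gamma h\|\ge\gamma$ on $\mathcal C$ with probability at least $1-e^{-\gamma^2M/2}$.

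Enlarge $C$ so that $C\ge2/\gamma^2$. For a unit vector in $\mathcal C$, the second term on the right of (6) is then at least $1$. For any other unit vector, the first term is. ∎

For the signals in (3), whose dynamic range is only $N/k$, it follows that $O(k+\ln N)$ measurements suffice. When $s=k$, Theorem 4.5 gives no improvement over $\ell_1$. The next theorem gives one for all amplitudes.

**Theorem 4.6 (Beyond Donoho–Tanner).** For every $\rho\in(0,1)$ there are $\epsilon,\gamma,A>0$ such that the following holds for all large $N$. Let $\alpha^*$ be any vector with $k\le\rho N$, and let
$$M\ge(\delta_{\rm DT}(\rho)-\epsilon)N .$$
Set $r_j=\max(2^{-j}R,\,3\sigma/\gamma)$ and $a_j=Ar_{j+1}/\sqrt N$. With probability at least $1-Te^{-\gamma^2M/2}$, CHASE satisfies
$$\|m^T-\alpha^*\|\le\max(2^{-T}R,\ 3\sigma/\gamma)$$
for every $\Phi$ dominating $\Gamma$ and every noise vector of norm at most $\sigma$.

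*Proof.* Write $\delta=\delta_{\rm DT}(\rho)\in(0,1]$, and let $t$ be a minimizer in (4). The derivative of that objective at $0$ is negative, so $t>0$. For $r>0$, define
$$\mathcal C_r=\{h:\ \|h\|=r,\ Q_a(h)\le2r^2\},\qquad a=Ar/\sqrt N .$$

*Step 1: reduction to one coordinate.* We bound the width of $\mathcal C_r/r$. The function $Q_a(h)$ is homogeneous of degree two in $(\alpha^*,h,a)$, so we may rescale to $r^2=\delta N$. Then $a=A\sqrt\delta$ is a constant at our disposal. Put
$$\omega(x,g)=\sup_{h\in\mathbb R}\Big\{gh-\frac{h^2}2-\frac ta\,q_a(x,h)\Big\}.$$
Every $h\in\mathcal C_r$ satisfies
$$\langle g,h\rangle\le\sum_i\omega(\alpha_i^*,g_i)+\frac{\delta N}2+\frac{2tN}a. \tag{7}$$
By Lemma 4.1(i), $\omega(0,g)\le\frac12(|g|-t)_+^2$.

*Step 2: every nonzero coordinate gains.* Let $x_0=6/(\rho t)$. We claim that if $a\ge2x_0$ is large enough, then
$$\mathbb E\,\omega(x,g)\le\frac{1+t^2}2-\frac{3t}{\rho a}\qquad\text{for all }x\ne0. \tag{8}$$
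By symmetry, assume $x>0$, and put $u=(1-x/a)_+$. By Lemma 4.1(ii), the expression inside the supremum is at most
$$\tfrac12(g-tu)^2-\tfrac12(h-g+tu)^2. \tag{9}$$
In particular, $\mathbb E\,\omega(x,g)\le(1+t^2u^2)/2$. If $x\ge x_0$, then $u^2\le1-x_0/a$, and (8) follows.

Now let $x<x_0$, so that $u\ge1/2$, and consider the event $g\le-x_0-1$. For $h\ge-x$, the second term of (9) subtracts at least $1/2$. For $h<-x$, Lemma 4.1(iii) bounds the expression by
$$g^2/2\le\tfrac12(g-tu)^2-t/2.$$
Consequently
$$\mathbb E\,\omega(x,g)\le\frac{1+t^2}2-\frac{\min(1,t)}2\,\mathbb P(g\le-x_0-1).$$
The subtracted term is positive and independent of $a$, so (8) holds for large $a$. Fix such an $a$ with $a>t/\delta$, and set $\epsilon=t/a$.

*Step 3: the width.* Since $a\ge2x_0$, the right side of (8) is at least $1/2$, which exceeds $\frac12\mathbb E(|g|-t)_+^2$. Our bound on the expected sum in (7) is therefore largest when $k=\rho N$. By (4), it is then $N(\delta/2-3t/a)$. Hence
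$$w(\mathcal C_r/r)\le\frac{(\delta-\epsilon)N}{\sqrt{\delta N}}\le\sqrt M\,\sqrt{1-\epsilon/\delta}.$$
Set $\gamma=(1-\sqrt{1-\epsilon/\delta})/3$. By Theorem 2.3 and a union bound, with the stated probability,
$$\|\Gamma h\|\ge\gamma\|h\|\quad\text{on }\mathcal C_{r_1}\cup\dots\cup\mathcal C_{r_T}. \tag{10}$$

*Step 4: the iteration.* We have $\|h^0\|\le r_0$. Suppose $\|h^j\|\le r_j$ but $\|h^{j+1}\|>r:=r_{j+1}$. Let $h=rh^{j+1}/\|h^{j+1}\|$. By Lemma 4.2(b) and (c),
$$Q_{a_j}(h)\le r\,r_j\le2r^2,$$
so $h\in\mathcal C_r$. Then (10) gives $\gamma r\le\|\Gamma h\|\le\|\Phi h^{j+1}\|\le2\sigma$. This is impossible, since $r>0$ and $r\ge3\sigma/\gamma$. ∎

**Remark 4.7.** CALM also succeeds at these numbers of measurements, in the sense of Corollary 3.2 with $\Psi=\Gamma$. For Theorem 4.5, Lemma 4.2(d) places every normalized block average error in $\mathcal C$. For Theorem 4.6, a block average error $h$ with $\|h\|\ge r_T$ satisfies $r_j\le\|h\|\le2r_j$ for some $1\le j\le T$. Lemma 4.2(b) and (d) then place $r_jh/\|h\|$ in $\mathcal C_{r_j}$.

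## 5 Lower Bounds

In this section, $\rho$ is a small constant and $N\to\infty$. "With high probability" means with probability tending to one.

### 5.1 Limits of Convex Programs

The next theorem, in the spirit of [8], shows that symmetric convex programs gain nothing to leading order from the magnitudes of a sparse signal.

**Theorem 5.1.** For every $\epsilon\in(0,1)$, the following holds for all sufficiently small $\rho$. Let $k/N\to\rho$ and $M\le(2-\epsilon)k\ln(1/\rho)$. For any $\alpha^*$ with $k$ nonzero entries, with high probability there is $\alpha'\ne\alpha^*$ such that $\Gamma\alpha'=\Gamma\alpha^*$ and $F(\alpha')\le F(\alpha^*)$ for every symmetric convex $F$.

*Proof.* Let $K$ be the tangent cone at $\alpha^*$ of the convex hull of its rearrangements. It suffices to show that $K\cap\ker\Gamma\ne\{0\}$. Transpositions show that $K$ contains $\operatorname{sign}(\alpha_i^*)(e_j-e_i)$ for all $i\in S$ and $j\notin S$.

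Let $\ell=\lceil\ln(1/\rho)\rceil$, and define $z$ by $\mathbb P(g_1>z)=2\ell\rho$. With high probability over a Gaussian vector $g$, there are disjoint sets $J_i\subset S^c$ of size $\ell$, one for each $i\in S$, with $\operatorname{sign}(\alpha_i^*)g_j>z$ on $J_i$. The vector
$$h=\sum_{i\in S}\operatorname{sign}(\alpha_i^*)\Big(\frac1\ell\sum_{j\in J_i}e_j-e_i\Big)$$
lies in $K$ and has $\|h\|^2=k(1+1/\ell)$. With high probability, $\langle g,h\rangle\ge k(z-1)$. Thus
$$\mathbb E\|\Pi_Kg\|^2\ge(1-o(1))\,\frac{k(z-1)^2}{1+1/\ell}.$$
Since $z^2\sim2\ln(1/\rho)$ as $\rho\to0$, Theorem 2.4 applies. ∎

### 5.2 Limits of Polynomial-Time Decoders

Let $\nu$ be an efficiently samplable law on $\mathbb R\setminus\{0\}$ that is symmetric about zero. Let the entries of $\alpha^*$ be i.i.d., drawn from $\nu$ with probability $\rho$ and zero otherwise. For $X\sim\nu$, define
$$s_\nu=\sup_{b}\ \frac{\big(\mathbb E\,|X|\,\mathbf 1_{|X|\le b}\big)^2}{\mathbb E\,X^2\,\mathbf 1_{|X|\le b}}\in(0,1],$$
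where $b$ ranges over the values with a nonzero denominator. Uniform amplitudes have $s_\nu=3/4$, and Gaussian amplitudes have $s_\nu\approx0.65$.

Let $M=\lfloor\delta N\rfloor$. A deterministic decoder $\mathcal D$, which may depend on $\nu$, $\rho$ and $\delta$, is *$C$-robust at $\delta$* if the following holds with high probability over $(\Gamma,\alpha^*)$:
$$\|\mathcal D(\Phi,f,\sigma)-\alpha^*\|\le C\sigma$$
for every $\Phi$ dominating $\Gamma$, every $\sigma>0$, and every $f$ with $\|f-\Phi\alpha^*\|\le\sigma$.

**Hypothesis 5.2 (Planted vector).** Let $W$ be a bounded random variable of mean zero, and let $\zeta>0$ be a constant. Let $w\in\mathbb R^n$ have i.i.d. entries distributed as $W+\zeta g$, with $g$ independent of $W$. Consider the span of $w$ and $d=\lfloor n^{0.9}\rfloor$ independent standard Gaussian vectors. No randomized polynomial-time algorithm, given the projector onto this span, finds with high probability a unit vector $v$ with $|\langle v,w\rangle|\ge\|w\|/2$.

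This is non-Gaussian component analysis with $n\ll d^{3/2}$ samples. Statistical query and low-degree lower bounds for problems of this type appear in [20, 21, 22]. The Gaussian term is included because lattice methods solve noiseless discrete versions [23].

**Theorem 5.3 (Sharp threshold).** Fix $\nu$ and $\epsilon\in(0,1)$.

- (a) There is a constant $C$ such that, for all small $\rho$, CHASE is $C$-robust at $\delta=(2+\epsilon)s_\nu\,\rho\ln(1/\rho)$.
- (b) Assume Hypothesis 5.2. For every $C$ and all sufficiently small $\rho$, no polynomial-time decoder is $C$-robust at $\delta=(2-\epsilon)s_\nu\,\rho\ln(1/\rho)$.

*Proof of (a).* The argument of Lemma 2.2 gives $s_\nu=\sup_a4\,\mathbb E|X|(a-|X|)_+/a^2$. The functions $x\mapsto4x(a-x)_+/a^2$ all have total variation $2$ on $[0,\infty)$. The Glivenko–Cantelli theorem therefore gives $s/N\to\rho s_\nu$ in probability. Also $k/N\to\rho$.

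Apply Theorem 4.5 with $\epsilon/2$ and with $\bar s$ slightly above $\rho s_\nu N$. Its term $Ck$ is absorbed when $\rho$ is small. With high probability $\|\alpha^*\|\le2\|\Gamma\alpha^*\|$, so $R=2(\|f\|+\sigma)$ is valid. By Theorem 4.3, $O(\ln(R/\sigma))$ iterations give error $O(\sigma)$.

*Proof of (b).* We construct an approximate block average that nearly solves the Gaussian system. We then hide its error among random directions that $\Gamma$ nearly annihilates. All estimates below hold with high probability.

*Step 1: parameters.* Write $\mu_j=\mathbb E|X|^j\mathbf 1_{|X|\le b}$, where $b$ is chosen so that $2\mu_1^2/\mu_2>(2-\epsilon)s_\nu$. Set
$$\beta=\frac1{\ln(1/\rho)},\qquad \ell=\beta^{-2},\qquad p=\rho(\mu_0+\ell),\qquad H=\sqrt{\rho\mu_2N},\qquad z^2=\frac{\delta\mu_2}{\rho\mu_1^2}.$$
The ratio $z^2/(2\ln(1/\rho))$ is a constant in $(0,1)$.

Slide an interval $I\subset[0,\infty)$ subject to $(1-\rho)\mathbb P(|g|\in I)=\ell\rho$. The mean $\mathbb E[\,|g|\mid |g|\in I\,]$ varies continuously. As $\rho\to0$, its least value tends to $0$, and its greatest value is at least $(1-o(1))\sqrt{2\ln(1/\rho)}$. For small $\rho$, we may therefore choose $I$ so that this mean equals $z$.

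*Step 2: the false solution.* Write $\alpha^*=x+x'$, where $x$ contains the entries of magnitude at most $b$. Then $\|x\|=(1+o(1))H$. Define
$$u=x/\|x\|,\qquad y=\Gamma u,\qquad e=y/\|y\|,\qquad g_i=\sqrt M\,(\Gamma^\top e)_i\quad(i\notin S).$$
Given $\alpha^*$, these $g_i$ are independent standard Gaussians. Let
$$P=\operatorname{supp}(x)\cup\{i\notin S:|g_i|\in I\}.$$
For $i\in P$, let $\varsigma_i$ be the sign of $x_i$ if $i\in S$, and the sign of $g_i$ otherwise. Each coordinate lies in $P$ independently with probability $p$. Put
$$\vartheta=\frac{\mu_1}{\mu_0+\ell},\qquad c=\vartheta\sum_{i\in P}\varsigma_ie_i,\qquad h=x-c .$$
Since $\nu$ is symmetric, conditionally on $(P,\varsigma,x')$ the variables $\varsigma_ih_i=|x_i|-\vartheta$, $i\in P$, are i.i.d., bounded and centered. Let $W$ have their common law. Since $\mu_1^2\le\mu_2$, we have $\|c\|\le(1+o(1))\beta H$.

Condition on $\mathcal F=(\alpha^*,y,\Gamma^\top e)$, which determines $P$, $\varsigma$ and $c$. The matrix $\Gamma'=(\mathrm{Id}-ee^\top)\Gamma$ annihilates $u$. Conditionally on $\mathcal F$, it is a Gaussian map from $u^\perp$ to $e^\perp$ with entry variance $1/M$. Hence
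$$\|\Gamma'h\|=\|\Gamma'c\|\le(1+o(1))\beta H.$$
In the remaining direction,
$$\langle e,\Gamma h\rangle=\|x\|\|y\|-\frac{\vartheta}{\sqrt M}\sum_{i\in P\setminus S}|g_i|-\langle e,\Gamma c_S\rangle .$$
The first term is $(1+o(1))H$. By the choice of $z$, the second is $(1+o(1))H\ell/(\mu_0+\ell)$. The third has absolute value at most $\|\Gamma c_S\|\le(1+o(1))\beta H$, because $c_S$ depends only on $\alpha^*$. Altogether,
$$\|\Gamma h\|\le4\beta H .$$

Let $\Lambda=2+\delta^{-1/2}$, so that $\|\Gamma\|\le\Lambda$. Let $\xi$ be an independent standard Gaussian vector on $P$, and set
$$\zeta=\frac{\beta\sqrt{\rho\mu_2/p}}{2\Lambda},\qquad \tilde h=h+\zeta\xi .$$
For small $\rho$,
$$\Lambda\|\tilde h-h\|\le\beta H,\qquad\|\Gamma\tilde h\|\le5\beta H,\qquad0.9H\le\|\tilde h\|\le1.1H. \tag{11}$$

*Step 3: the hiding subspace.* Let $d\to\infty$ with $d=o(N)$. We construct $Y\in\mathbb R^{P\times d}$ that is standard Gaussian given $(\mathcal F,\xi)$ and satisfies $\Gamma'Y=0$.

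Let $U=\mathbb R^P\cap u^\perp$. Given $\mathcal F$, the space $U\cap\ker\Gamma'$ is a uniformly random subspace of $U$. Its dimension is at least $|P|-M\ge d$, since $p>\delta$. A uniformly random orthonormal $d$-frame $O$ in this space is therefore a uniformly random frame in $U$.

Let $G$ be an independent $(|P|-1)\times d$ standard Gaussian matrix. By the polar decomposition, $O(G^\top G)^{1/2}$ has independent standard Gaussian columns in $U$. With an independent standard Gaussian $g'\in\mathbb R^d$, the matrix
$$Y=O(G^\top G)^{1/2}+u\,g'^\top$$
has both required properties.

Now $\Gamma Y=e\,(\Gamma^\top e)^\top Y$, and $\Gamma^\top e$ is determined by $\mathcal F$. Thus $\|\Gamma Y\|\le2\Lambda\sqrt d=o(\sqrt N)$. Let $V$ be the span of $\tilde h$ and the columns of $Y$. All singular values of $[\,\tilde h/\|\tilde h\|,\ Y/\sqrt{|P|}\,]$ are $1+o(1)$. By (11),
$$\|\Gamma v\|\le6\beta\|v\|\qquad\text{for all }v\in V.$$

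*Step 4: the instance.* Define
$$\Phi=\sqrt2\,\big(6\beta\,\Pi_V+\Lambda(\mathrm{Id}-\Pi_V)\big),\qquad f=\Phi(x'+c),\qquad\sigma=11\beta H .$$
For every $v$,
$$\|\Gamma v\|\le6\beta\|\Pi_Vv\|+\Lambda\|v-\Pi_Vv\|\le\|\Phi v\|,$$
so $\Phi$ dominates $\Gamma$. By (11),
$$\|f-\Phi\alpha^*\|=\|\Phi h\|\le\sqrt2\,(6.6+1)\beta H\le\sigma .$$
A $C$-robust decoder therefore returns $\hat\alpha$ with
$$\|(\hat\alpha-x'-c)-\tilde h\|\le(11C+1)\beta H\le H/10, \tag{12}$$
provided $\rho$ is small in terms of $C$.

*Step 5: the reduction.* The input $(\Phi,f,\sigma)$ is an efficiently computable function of $(P,\varsigma,x',V)$. Given an instance of Hypothesis 5.2 with the above $W$ and $\zeta$, put $N=\lfloor0.995\,n/p\rfloor$. Sample $(P,\varsigma,x')$ from its product law. With high probability, $0.99n\le|P|\le n$.

Restrict the given subspace to its first $|P|$ coordinates, place them on $P$, and multiply by the signs $\varsigma$. Apply the same operation to $w$ in the analysis. Together with $(P,\varsigma,x')$, the resulting subspace and vector have the joint law of $(V,\tilde h)$, up to events of vanishing probability. Hence the decoder's output satisfies (12) with high probability.

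Restrict $\hat\alpha-x'-c$ to $P$, undo the signs, and pad with zeros to obtain $v\in\mathbb R^n$. The discarded coordinates of $w$ have norm at most $0.15\|w\|$. By (11) and (12), $\|v-w\|\le(1/9+0.15)\|w\|<\|w\|/2$. The unit vector $v/\|v\|$ contradicts Hypothesis 5.2. ∎

## 6 Conclusions

Only part of the tangent cone obstructs efficient recovery. On every matrix, it suffices to exclude block averages of the signal. For sparse signals, a convexified hard thresholding iteration exploits this fact without enumeration. It improves on the Donoho–Tanner transition for all amplitudes, which proves the kind of advantage that [1] observed experimentally for joint norm and sparsity methods. In the sparse limit it reduces $2k\ln(N/k)$ to $2s\ln(N/k)$, and under Hypothesis 5.2 no efficient, stable, monotone decoder does better.

Two questions remain. The gain in Theorem 4.6 is small and unoptimized, and we do not know the exact monotone threshold at a fixed ratio $k/N$. We also do not know whether Theorem 5.3(b) follows from a worst-case complexity assumption.
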